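\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, hyperref}

\title{\bf The Limiting Efficiency of Exchange and Subspace Ascent Algorithms for Non-differentiable Design Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\e{\mathbf e}
\def\f{\mathbf f}
\def\g{\mathbf g}
\def\h{\mathbf h}
\def\bc{\mathbf c}
\def\bo{\mathbf o}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\w{\mathbf w}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\bd{\boldsymbol\delta}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\C{\mathbf C}
\def\I{\mathbf I}
\def\M{\mathbf M}
\def\V{\mathbf V}
\def\Y{\mathbf Y}
\def\Z{\mathbf Z}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\X{\mathfrak X}
\def\0{\mathbf 0}
\def\cE{\mathcal E}
\def\tr{\mathrm{tr}}
\def\eff{\mathrm{eff}}
\def\supp{\mathrm{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
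\maketitle

\begin{abstract}
We study how far the convergence theory of the randomized exchange algorithm (REX), and of the subspace ascent methods of Harman, Filov\'a and Richt\'arik, extends beyond D-optimality. Suppose that the model has $m$ parameters and that each step maximizes the criterion exactly over the weights of $s>m$ design points chosen uniformly at random. For every information function, the limiting efficiency is almost surely at least $[(\sqrt s-\sqrt m)/(\sqrt s+\sqrt m)]^2$. We prove that this bound is asymptotically sharp for $m\to\infty$ and $s=o(m^2)$. For E-optimality, there are designs of essentially this efficiency that no ascent step on $s$ points can leave. For a criterion arbitrarily close to E-optimality, the method stays near such a design forever, with probability arbitrarily close to one, from an open set of initial designs. For information functions that vanish on singular matrices, we show that REX reaches the optimal value in every model and from every regular initial design if and only if the criterion is differentiable. For E-optimality, REX with its default tuning can stay at an arbitrarily small efficiency, with probability arbitrarily close to one, on an open set of models and initial designs.
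\end{abstract}

\textbf{Keywords:} optimal approximate design of experiments, E-optimality, information function, subspace ascent, interlacing polynomials, random matrices

\section{Introduction}

This paper concerns algorithms that compute optimal approximate designs by changing a few weights at a time. We ask what efficiency they can guarantee when the criterion is concave but not necessarily differentiable.
\bigskip

Let $\X=\{1,\ldots,n\}$ be the design space. A \emph{model} is a list of non-zero regressors $\f(1),\ldots,\f(n)$ spanning $\R^m$. A \emph{design} is a vector $\w$ in the probability simplex $\Xi\subset\R^n$. For every $\w\in\R^n$, whether a design or not, we write
\begin{equation*}
\M(\w)=\sum_{x\in\X}w_x\f(x)\f'(x).
\end{equation*}
A design is \emph{regular} if its information matrix $\M(\w)$ is non-singular. A vector is \emph{$s$-sparse} if it has at most $s$ non-zero components. The symbol $\succeq$ denotes the Loewner order, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.
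\bigskip

Our criteria are the \emph{information functions} of \cite{Puk}, Chapter 5. These are the non-negative, non-constant, concave, positively homogeneous and upper semicontinuous functions $\Phi$ on the non-negative definite $m\times m$ matrices. They are superadditive and Loewner isotonic, and $\Phi(\M(\cdot))$ is continuous on $\Xi$.\footnote{A finite concave function on a polytope is lower semicontinuous; see \cite{Rock}, Theorem 10.2.} The class contains $D$- and $A$-optimality. It also contains $E$-optimality, $\Phi_E(\M)=\lambda_{\min}(\M)$, which is not differentiable where the smallest eigenvalue is multiple. With $\Phi^*=\max_{\w\in\Xi}\Phi(\M(\w))$, the efficiency of a design is $\eff(\w)=\Phi(\M(\w))/\Phi^*$.
\bigskip

We call a design $\w$ \emph{$s$-stable} if no design that differs from it in at most $s$ components has a larger criterion value. We call $\w$ an \emph{$s$-trap} if every such design other than $\w$ has a strictly smaller value. For $s>m$, our bounds are expressed in terms of
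\begin{equation*}
r=\sqrt{m/s}, \qquad \cE(x)=\left(\frac{1-x}{1+x}\right)^2, \qquad \kappa(x)=\frac{1-\cE(x)}{1+\cE(x)}=\frac{2x}{1+x^2}.
\end{equation*}

\subsection{Exchange methods for general criteria}

Harman, Filov\'a and Richt\'arik \cite{HFR} introduced the class of subspace ascent methods (SAM) and, within it, the algorithm REX, which builds on the vertex exchange method of B\"ohning \cite{Bohning}. They proved convergence to the optimum for $D$-optimality. They also noted that REX can in principle be run for any concave criterion, including a non-differentiable one, and they left its convergence for general criteria open. REX has since been adapted to multi-response models and to the differentiable criteria of Kiefer \cite{SRH}. Almost sure convergence of a related batch method has been proved for compound determinant criteria \cite{BEX}.
\bigskip

It is classical that coordinate methods can stop at a non-optimal kink of a concave function (see, e.g., the discussion in \cite{Tseng}). Accordingly, $E$-optimal designs are usually computed by methods that change the whole design at once, such as semidefinite programming or the gradient flow of \cite{STTW}. For exact designs, Lau and Zhou \cite{LZ} gave examples in which Fedorov's exchange method fails for $E$-optimality. These results do not say how the loss depends on the number of weights that can be re-optimized together. Nor do they say whether a randomized method can incur the loss when it does not start exactly at a kink.

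\subsection{Summary of contributions}

In Section \ref{S:sam}, we answer both questions for SAM. Subspaces of $s>m$ points guarantee the efficiency $\cE(r)$ for all information functions. Our main result is a construction showing that this is asymptotically the best possible guarantee when $s=o(m^2)$. The construction gives traps for $E$-optimality. For a nearby criterion, the traps also confine randomized subspace ascent, with high probability, from an open set of initial designs.
\bigskip

In Section \ref{S:rex}, we turn to REX. Among the information functions that vanish on singular matrices, we characterize those for which it always converges to the optimal value. We then show that its failure for $E$-optimality can be arbitrarily severe and can persist under small perturbations of the model and the initial design.
\bigskip

The proofs are in the Appendix. Throughout, the algorithms run in exact arithmetic and without a time limit or an efficiency threshold.

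\section{Subspace ascent method}\label{S:sam}

In iteration $k$, SAM selects a set $S_k\subseteq\X$ and changes only the weights in $S_k$, without decreasing the criterion. Hence no variant of SAM with $|S_k|\leq s$ can leave an $s$-trap, however the sets are selected and the subproblems are solved.
\bigskip

For $s\leq n$, let $\mathrm{SAM}_s$ be the following variant. The sets $S_k$ are independent and uniformly distributed over the $s$-point subsets of $\X$. The design $\w^{k+1}$ maximizes the criterion among the designs that agree with $\w^k$ outside $S_k$. If there are several maximizers, the one nearest to $\w^k$ in the Euclidean norm is used.

\subsection{An efficiency guarantee and its sharpness}

\begin{theorem}\label{thm:guarantee}
Let $s>m$. In every model and for every information function, each $s$-stable design $\w$ satisfies
\begin{equation*}
\eff(\w)\geq\cE(r)=\left(\frac{\sqrt s-\sqrt m}{\sqrt s+\sqrt m}\right)^2 .
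\end{equation*}
Moreover, from any initial design, the iterates of $\mathrm{SAM}_s$ satisfy $\lim_k\eff(\w^k)\geq\cE(r)$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,1)$, there is $c_\eta>0$ such that the following statements hold whenever $m<s\leq c_\eta m^2$.
\begin{enumerate}
\item[(i)] Some model with $n=2m^2$ has a regular $s$-trap for $E$-optimality whose efficiency is less than $\cE((1-\eta)r)$.
\item[(ii)] For every $\epsilon\in(0,1)$, there are an information function $\Phi$ with $\lambda_{\min}\leq\Phi\leq\lambda_{\min}+\epsilon\lambda_{\max}$, a model, and a non-empty relatively open set $U\subset\Xi$ of regular designs such that, for each $\w^0\in U$, the iterates of $\mathrm{SAM}_s$ satisfy
\begin{equation*}
\Pr\left[\eff(\w^k)<\cE((1-\eta)r)\text{ for all }k\right]\geq 1-\epsilon .
\end{equation*}
\end{enumerate}
\end{theorem}

Thus, for a fixed $e\in(0,1)$, the least $s$ for which $s$-stability implies efficiency at least $e$, in all models and for all information functions, is
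\begin{equation*}
(1+o(1))\,m\left(\frac{1+\sqrt e}{1-\sqrt e}\right)^2 \qquad (m\to\infty).
\end{equation*}
For example, guaranteeing efficiency $1/2$ takes about $34m$ active points when $m$ is large. If $s/m\to\infty$ and $s/m^2\to0$, the worst-case loss of efficiency is $(4+o(1))\sqrt{m/s}$. In these regimes, $E$-optimality is asymptotically the worst of all information functions.
\bigskip

Some restriction $s=O(m^2)$ is needed in Theorem \ref{thm:sharp}. Indeed, let $\w^*$ be optimal and let $s>m(m+1)/2$. By Carath\'eodory's theorem for cones, $\w^*-\w$ can be replaced by an $s$-sparse vector with compatible signs, zero sum, and the same image under $\M(\cdot)$. For such $s$, every $s$-stable design is therefore optimal.

\subsection{Connection to existing literature on sums of rank-one matrices}

The number $1/\cE(r)$ is the condition number in the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. Our proofs are related to that work and its successors as follows.
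\begin{enumerate}
\item {\bf Barriers and interlacing.} Theorem \ref{thm:guarantee} uses the barrier method of \cite{BSS} and the interlacing families of Marcus, Spielman and Srivastava \cite{MSS}. These were applied to signed sums in \cite{KLS}, and related tools are used in \cite{ALSW} and \cite{LWZ} to round one approximate design. Here we sparsify the difference of two designs, with zero total weight, and their information matrices need not be proportional.

\item {\bf Lower bounds for sparsification.} Srivastava and Trevisan \cite{ST} proved lower bounds for graph sparsifiers, which have non-negative weights. A trap must resist arbitrary real weights of both signs. We use concentration and a union bound over sign patterns, as is done for discrepancy lower bounds (e.g., \cite{AS}, Appendix C). Weights of very unequal sizes need a separate argument.

\item {\bf Ellipsoid fitting.} The problem of fitting an ellipsoid to random points, whose threshold $m^2/4$ was established in \cite{MW} and \cite{CPTX}, is dual to the existence of a positive definite combination of random rank-one matrices with zero total weight. Proposition \ref{prop:sparse} below bounds from below the total weight of any sparse non-negative definite combination, simultaneously for all supports. We do not use the results of those papers.
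\end{enumerate}

\section{Randomized exchange algorithm}\label{S:rex}

We recall the algorithm of \cite{HFR}. An \emph{optimal exchange} between points $k$ and $l$ replaces $\w$ by $\w+\alpha(\e_l-\e_k)$, where $\alpha\in[-w_l,w_k]$ maximizes the criterion. It is \emph{nullifying} if $\alpha$ is an endpoint of this interval. The algorithm also uses a score vector $\g(\w)\in\R^n$. For a differentiable criterion, we take $g_x(\w)=\f'(x)\nabla\Phi(\M(\w))\f(x)$. One iteration has three parts.
\begin{enumerate}
\item {\bf Leading exchange.} An optimal exchange is made between a support point of least score and a design point of greatest score.\footnote{In the case of ties, the two points are taken to be distinct.}
\item {\bf Permutations.} The support is put in a uniformly random order $k_1,\ldots,k_K$. Independently, so are the $\min(\gamma m,n)$ points of greatest score, giving $l_1,l_2,\ldots$. The computations in \cite{HFR} use $\gamma=4$.
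\item {\bf Sweep.} Optimal exchanges are made for $(k_1,l_1),\ldots,(k_K,l_1),(k_1,l_2),\ldots$ in turn. If the leading exchange was nullifying, the non-nullifying exchanges of the sweep are skipped.
\end{enumerate}
Although one iteration involves many points, each individual exchange is an ascent step on two points. Therefore, REX cannot leave a $2$-trap.

\begin{theorem}\label{thm:dichotomy}
Let $\Phi$ be an information function that vanishes on singular matrices.
\begin{enumerate}
\item[(i)] If $\Phi$ is differentiable on the positive definite matrices, then the criterion values of every run of REX converge to $\Phi^*$, in every model and from every regular initial design.
\item[(ii)] Otherwise, some model has a regular $2$-trap that is not optimal. REX fails from this design for every choice of the scores.
\end{enumerate}
\end{theorem}

Part (i) covers $A$- and $I$-optimality, and its proof is a short adaptation of the argument in \cite{Bohning} and \cite{HFR}. Part (ii) concerns one initial design, so one could hope that a small perturbation removes the difficulty. For $E$-optimality, it does not.

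\begin{theorem}\label{thm:rex}
Let $m\geq2$ and $\epsilon\in(0,1)$. There is a non-empty open set of pairs, each consisting of a model with $n=m+4$ and an initial design with full support, that has the following property. For $E$-optimality, every $\gamma\geq3$ and every choice of the scores, all iterates of REX have efficiency less than $\epsilon$ with probability at least $1-\epsilon$.
\end{theorem}

Theorems \ref{thm:sharp}(ii) and \ref{thm:rex} rest on the same mechanism. Near a trap, each step is bounded by a multiple of the distance to the kink, and exact maximization tends to shrink this distance geometrically. The step lengths then have a small sum.

\section{Conclusions}

For information functions that vanish on singular matrices, differentiability is exactly the condition under which the convergence theorem for REX extends. Without it, larger active subspaces provide a guarantee, but throughout the range $m\ll s\ll m^2$ the worst-case loss decreases only as $4\sqrt{m/s}$.
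\bigskip

These are worst-case results, and they have limitations. We have not estimated $c_\eta$, and the open sets that we construct can be very small. Theorem \ref{thm:sharp}(ii) uses a model with many replicated points and a criterion that only approximates $\Phi_E$. We do not know whether it holds for $\Phi_E$ itself. The worst-case loss for $s$ close to $m(m+1)/2$, and the behavior of REX for $E$-optimality from a random $m$-point design, also remain open.

\appendix

\section{Efficiency Bounds and Convergence}

\subsection{General Criteria: a Proof of the Efficiency Guarantee}

A real polynomial $P$ is \emph{real stable} if it has no zero at which all variables have positive imaginary parts. A real point $\z$ is \emph{above the roots} of $P$ if $P(\z+\y)>0$ for all $\y\geq\0$. The \emph{barriers} of $P$ at such a point are the numbers $\partial_jP(\z)/P(\z)$.

For real $c$, the operator $1+c\,\partial_j$ preserves real stability. Indeed, when all imaginary parts are positive, $\partial_jP/P$ is a sum of terms $1/(z_j-\lambda)$ with $\mathrm{Im}\,\lambda\leq0$, so it is either zero or non-real. Fixing a variable at a real value also preserves real stability, unless the result is identically zero. We use three further facts from \cite{MSS}.
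\begin{enumerate}
\item[(F1)] If all convex combinations of finitely many monic polynomials of degree $m$ are real-rooted, then each convex combination involves a polynomial whose largest root is at most that of the combination (Lemmas 3.2 and 3.5).
\item[(F2)] For a finitely supported random vector $\bv$ and a real $c$, we have $\E\det(\C+c\bv\bv')=(1+c\,\partial_y)\det(\C+y\,\E\bv\bv')|_{y=0}$ (Lemma 4.2; both sides are affine in $c$).
\item[(F3)] Let $\z$ be above the roots of a real stable $P$, with all barriers at most $1$, and let $0<q<1$. Then $\z+\frac{q}{1-q}\e_j$ is above the roots of $(1-q\,\partial_j)P$, with all barriers at most $1$ (Lemmas 5.9 and 5.10, after rescaling $z_j$).
\end{enumerate}

\begin{lemma}\label{lem:interlace}
Let $\C$ be symmetric, let $c_j$ be real, and let $\bv_j$ be finitely many independent, finitely supported random vectors. Put $\chi(z)=\det(z\I+\C+\sum_jc_j\bv_j\bv_j')$. Then $\E\chi$ is real-rooted, and for some outcome the largest root of $\chi$ is at most that of $\E\chi$.
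\end{lemma}
\begin{proof}
The polynomial $\det(z\I+\C+\sum_jy_j\E\bv_j\bv_j')$ is real stable. By (F2), $\E\chi$ is obtained from it by applying $\prod_j(1+c_j\partial_{y_j})$ and setting all $y_j=0$. Thus $\E\chi$ is real-rooted, whatever the distributions of the $\bv_j$ are. We can therefore use (F1) to fix the vectors one at a time without increasing the largest root.
\end{proof}

The next lemma is the lower barrier step of \cite{BSS}, written for polynomials.

\begin{lemma}\label{lem:lower}
Let $h$ be monic, non-constant and real-rooted. Suppose that $z$ exceeds its roots and that $\partial h(z)/h(z)\leq1$. For $p>0$, the same holds for $(1+p\,\partial)h$ at $z-p/(1+p)$.
\end{lemma}
\begin{proof}
Let $d_i$ be the distances from $z$ to the roots, $\varphi=\sum_id_i^{-1}\leq1$, and $t=p/(1+p)$. Since $d_i\geq1>t$, the point $z-t$ exceeds the roots of $h$, and hence those of $(1+p\,\partial)h$. Put $D=\sum_i(d_i-t)^{-1}-\varphi$ and $F=\sum_i(d_i-t)^{-2}$. The new barrier equals $\varphi+D-F/(p^{-1}+\varphi+D)$. By the Cauchy-Schwarz inequality,
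\begin{equation*}
F-\frac Dt=t\sum_i\frac1{d_i(d_i-t)^2}\geq\frac{D^2}{t\varphi}\geq D^2 .
\end{equation*}
As $t^{-1}\geq p^{-1}+\varphi$, we get $F\geq D(p^{-1}+\varphi+D)$. Thus the new barrier is at most $\varphi$.
\end{proof}

\begin{lemma}\label{lem:signed}
Let $\bu,\bv$ be finitely supported random vectors in $\R^m$ with $\E\bu\bu'=\I$ and $\E\bv\bv'=\B$, where $\lambda_{\min}(\B)<1$. Let $a,b$ be positive integers, $p>0$ and $0<q<1$, and assume that
\begin{equation}\label{eq:G}
G:=\frac{ap}{1+p}-\frac{bq}{1-q}>m-1 .
\end{equation}
Then there are values $\bu_1,\ldots,\bu_a$ of $\bu$, values $\bv_1,\ldots,\bv_b$ of $\bv$, and numbers $\alpha>\beta>0$ such that
\begin{equation*}
\Y:=p\sum_{i=1}^a\bu_i\bu_i'-q\sum_{j=1}^b\bv_j\bv_j'\succeq\alpha\I-\beta\B .
\end{equation*}
\end{lemma}
\begin{proof}
The polynomial $P(z_1,z_2)=\det(z_1\I+z_2\B)$ is real stable. Since $\lambda_{\min}(\B)<1$, the numbers $t\leq m$ with $t\I+(m-t)\B\succeq\0$ form a compact interval. Choose $t$ in this interval to maximize $P(t,m-t)$. The maximum is at least $m^m$, so the matrix is positive definite and $(t,m-t)$ is above the roots of $P$.

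By homogeneity, the barriers at this point satisfy $t\varphi_1+(m-t)\varphi_2=m$. If $t<m$, maximality gives $\varphi_1=\varphi_2$, so both equal $1$. If $t=m$, then $\varphi_1=1$, and maximality gives $\varphi_2\leq\varphi_1$. In either case, both barriers are at most $1$.

Apply (F3) $b$ times in the second variable, and set $\beta=m-t+bq/(1-q)>0$. The monic polynomial $h(z)=[(1-q\,\partial_2)^bP](z,\beta)$ then satisfies the assumptions of Lemma \ref{lem:lower} at $t$. Apply that lemma $a$ times. A point above the roots with barrier at most $1$ is at distance at least $1$ from every root. Hence the roots of $(1+p\,\partial)^ah$ are at most $-\alpha$, where $\alpha=ap/(1+p)+1-t$. Note that $\alpha-\beta=G+1-m>0$.

If the $\bu_i$ and $\bv_j$ are independent copies of $\bu$ and $\bv$, then (F2) gives $(1+p\,\partial)^ah(z)=\E\det(z\I+\beta\B+\Y)$. Lemma \ref{lem:interlace} now provides an outcome with $\lambda_{\min}(\beta\B+\Y)\geq\alpha$.
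\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guarantee}]
Let $\omega=(1-r)/(1+r)$ and $a_0=s/(1+\omega)=s(1+r)/2$, so that $m\leq a_0<s$. Set
\begin{equation*}
a=\lfloor a_0\rfloor,\qquad b=s-a,\qquad p=\frac{b(1-\omega)}{\omega(b+a\omega)},\qquad q=\frac{a\omega(1-\omega)}{b+a\omega}.
\end{equation*}
Then $b\geq a\omega$, $0<q<1$ and $\omega^2ap=bq$. Condition \eqref{eq:G} holds because
\begin{equation*}
G=\frac{ab(1-\omega)^2}{b+a\omega^2}\geq\frac{a(1-\omega)^2}{1+\omega}=\frac{ma}{a_0}>m-1 .
\end{equation*}

Suppose that $\eff(\w)<\omega^2$, and write $\M=\M(\w)$. By mixing an optimal design with a little of the uniform design, we find a regular $\bar\w$ such that $\A=\omega^2\M(\bar\w)$ satisfies $\Phi(\A)>\Phi(\M)$. By isotonicity, $\B=\A^{-1/2}\M\A^{-1/2}$ has $\lambda_{\min}(\B)<1$. Apply Lemma \ref{lem:signed} to $\bu=\omega\A^{-1/2}\f(x)$ with $x$ drawn from $\bar\w$, and to $\bv=\A^{-1/2}\f(y)$ with $y$ drawn from $\w$. We obtain points $x_i\in\X$ and $y_j\in\supp(\w)$ such that
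\begin{equation*}
\bd=\omega^2p\sum_{i=1}^a\e_{x_i}-q\sum_{j=1}^b\e_{y_j}\qquad\text{satisfies}\qquad\M(\bd)\succeq\alpha\A-\beta\M .
\end{equation*}
The vector $\bd$ is $s$-sparse, has zero sum, and is non-negative outside $\supp(\w)$. For small $t>0$, $\w+t\bd$ is therefore a design, and
\begin{equation*}
\Phi(\M(\w+t\bd))\geq(1-t\beta)\Phi(\M)+t\alpha\Phi(\A)>\Phi(\M).
\end{equation*}
Thus $\w$ is not $s$-stable, which proves the first claim.

Let $\Gamma(\w)$ be the largest increase of the criterion obtainable by changing at most $s$ weights of $\w$. The conditional expected increase in iteration $k$ of $\mathrm{SAM}_s$ is at least $\Gamma(\w^k)/\binom ns$. Hence $\sum_k\Gamma(\w^k)$ has finite expectation, and $\Gamma(\w^k)\to0$ almost surely. On this event, let a subsequence of the iterates converge to $\w$. If an $s$-sparse step $\bd$ improved $\w$, then so would $\bd/2$, by concavity. Far enough along the subsequence, $\w^k+\bd/2$ would be a design, and continuity would keep $\Gamma(\w^k)$ away from zero. Therefore $\w$ is $s$-stable. Since the criterion values are monotone, $\lim_k\eff(\w^k)=\eff(\w)\geq\cE(r)$.
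\end{proof}

\subsection{E-optimality: Construction of the Traps}\label{sub:traps}

In this subsection, we consider a sequence of pairs $(m,s)$ with $m\to\infty$ and $m<s=o(m^2)$. The abbreviation ``w.h.p.'' means with probability tending to one. Let $n=2m^2$, and let $\bu_1,\ldots,\bu_n$ be independent and uniform on the unit sphere of $\R^m$. Our aim is the following statement.

\begin{proposition}\label{prop:sparse}
Fix $\eta\in(0,1)$. W.h.p., every non-zero $s$-sparse $\bc\in\R^n$ with $\sum_ic_i\bu_i\bu_i'\succeq\0$ satisfies $\sum_ic_i>(1-\eta)\kappa(r)\|\bc\|_1$.
\end{proposition}

We use the following standard results, in which $c_0$ and $C_0$ are positive absolute constants.
\begin{enumerate}
\item[(R1)] Let $F$ be $1$-Lipschitz, in the Euclidean metric, on a product of any number of unit spheres of $\R^m$, $m\geq3$. Then $\E\exp(\lambda(F-\E F))\leq\exp(\lambda^2/(2(m-2)))$, and $F$ exceeds its median by more than $t$ with probability at most $2\exp(-c_0mt^2)$ (\cite{Ledoux}, Chapters 1 and 5).
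\item[(R2)] Let $\A$ be the average of $a$ independent copies of $\z\z'$, where $\z$ is standard normal in $\R^d$ or uniform on the sphere of radius $\sqrt d$. Put $\rho=\sqrt{d/a}$. As $d\to\infty$, w.h.p. $\|\A-\I\|\leq C_0(\rho+\rho^2)$ (\cite{Ver}, Theorem 4.6.1).
\item[(R3)] Let $\A_1,\A_2$ be independent matrices as in (R2), formed from normal vectors, with $\rho_i\to\bar\rho_i\in[0,\infty)$. Put $\mathbf S_i=(\A_i-\I)/\rho_i$. Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\R^2$, with vacuum vector $\Omega$, and put $X_i=\ell_i+\ell_i^*+\bar\rho_i\ell_i\ell_i^*$. For each non-commutative polynomial $P$, we have $d^{-1}\tr P(\mathbf S_1,\mathbf S_2)\to\langle P(X_1,X_2)\Omega,\Omega\rangle$ in probability.\footnote{The Fock space has an orthonormal basis of words in the letters $1,2$. The empty word is $\Omega$, and $\ell_i$ prefixes the letter $i$. Statement (R3) combines the Marchenko-Pastur law \cite{MP}, its semicircular case $\bar\rho_i=0$ \cite{BY}, the asymptotic freeness of independent orthogonally invariant matrices \cite{CS}, and the Fock space model of free variables \cite{NS}.}
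\end{enumerate}

For $L\subseteq\{1,\ldots,n\}$ and targets $(t_i)_{i\in L}$, the \emph{misfit} of a symmetric matrix $\Z$ is $\|(\bu_i'\Z\bu_i-t_i)_{i\in L}\|$.

\begin{lemma}\label{lem:blowup}
Fix $L$, the targets, and a non-empty compact set of symmetric matrices of norm at most $K$. Let $\Delta$ be the least misfit over this set. If $\Pr[\Delta\leq\zeta\sqrt m]>1/2$, then $\Pr[\Delta>2\zeta\sqrt m]\leq2\exp(-c_0\zeta^2m^2/(4K^2))$.
\end{lemma}
\begin{proof}
The function $\Delta$ is $2K$-Lipschitz in $(\bu_i)_{i\in L}$, so (R1) applies.
\end{proof}

To verify the assumption of this lemma, we may write $\bu_i=\g_i/\|\g_i\|$ with independent $\g_i\sim N_m(\0,\I/m)$, and evaluate the misfit at the $\g_i$.\footnote{In this subsection, $\g_i$ denotes a normal vector, not a vector of scores.} Indeed, $|\g_i'\Z\g_i-\bu_i'\Z\bu_i|\leq K\,|\|\g_i\|^2-1|$, and for $|L|\leq s$ the expected sum of squares of the right-hand sides is at most $2K^2s/m=o(m)$.
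\bigskip

The next lemma is the source of the sharp constant.

\begin{lemma}\label{lem:fit}
Let $d\to\infty$ and $a_1,a_2=o(d^2)$. Assume that $a_1/a_2$ is constant and that $d/a_1$ has a finite limit. Let $\h_1,\ldots,\h_{a_1+a_2}$ be independent $N_d(\0,\I/d)$ vectors. Put $\sigma_i=1$ for $i\leq a_1$, $\sigma_i=-1$ otherwise, and $r_1=\sqrt{d/(a_1+a_2)}$. For each $\zeta>0$, there is $K$ such that w.h.p. some $\Z$ with $\0\preceq\Z\preceq K\I$ satisfies
\begin{equation*}
\sum_i\big(\h_i'\Z\h_i-1+\kappa(r_1)\sigma_i\big)^2\leq\zeta^2d .
\end{equation*}
\end{lemma}
\begin{proof}
For $j=1,2$, let $\mathbf H_j$ be the $a_j\times d$ matrix whose rows are the vectors of the $j$-th sign class. Put $\A_j=(d/a_j)\mathbf H_j'\mathbf H_j$ and use the notation of (R3). If $x_1^2+x_2^2<1$, then
\begin{equation*}
\xi=(1-x_1^2-x_2^2)^{1/2}\sum_{k\geq0}(x_1\ell_1+x_2\ell_2)^k\Omega
\end{equation*}
is a unit vector with $\ell_j^*\xi=x_j\xi$. Hence $\langle X_j\xi,\xi\rangle=2x_j+\bar\rho_jx_j^2$. By induction on the length, every word has the form $P(X_1,X_2)\Omega$ for a real polynomial $P$, so the vectors of this form are dense.

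Now fix the boundary point $x_1=-\sqrt{a_1/(a_1+a_2)}$, $x_2=\sqrt{a_2/(a_1+a_2)}$. By approximation, there is a real polynomial $P$ such that $\xi_0=P(X_1,X_2)\Omega$ is a unit vector and $|\langle X_j\xi_0,\xi_0\rangle-2x_j-\bar\rho_jx_j^2|<\zeta/4$ for $j=1,2$. Let $\Z_1$ be the multiple of $P(\mathbf S_1,\mathbf S_2)P(\mathbf S_1,\mathbf S_2)'$ with trace exactly $d$. By (R2) and (R3), w.h.p. $\Z_1$ is well defined, the norms of $\Z_1,\A_1,\A_2$ are at most a constant $K$, and
\begin{equation}\label{eq:means}
\left|d^{-1}\tr(\Z_1\A_j)-(1+\rho_jx_j)^2\right|=\rho_j\left|d^{-1}\tr(\Z_1\mathbf S_j)-2x_j-\rho_jx_j^2\right|\leq\rho_j\zeta/4 .
\end{equation}
Here $\rho_1x_1=-r_1$ and $\rho_2x_2=r_1$.

Condition on $\A_1$ and $\A_2$. The law of $\mathbf H_j$ remains invariant under left multiplication by orthogonal matrices. For $i$ in class $j$, the variable $\h_i'\Z_1\h_i$ is therefore distributed as $\z'\mathbf T\z$, where $\z$ is uniform on the unit sphere of $\R^{a_j}$ and $\mathbf T$ is a fixed matrix with the spectrum of $\mathbf H_j\Z_1\mathbf H_j'$. Its mean is $d^{-1}\tr(\Z_1\A_j)$. The rank of $\mathbf T$ is at most $d$ and its norm is at most $K^2a_j/d$, so the variance is at most $2\tr(\mathbf T^2)/a_j^2\leq2K^4/d$.

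Thus the vector of deviations from the means has norm $o(\sqrt d)$ in probability. By \eqref{eq:means}, the errors of the means contribute at most $\zeta\sqrt d/4$ to the norm for each class. Consequently, w.h.p. $\|(\h_i'\Z_1\h_i-(1-\sigma_ir_1)^2)_i\|\leq\zeta\sqrt d$. We take $\Z=\Z_1/(1+r_1^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
By passing to subsequences, we may assume that $r$ converges. Put $\kappa=\kappa(r)$, $\theta=(\eta/12)^2$, $k=\lfloor\theta m\rfloor$ and $d=m-k$. Almost surely, any $m$ of the vectors are linearly independent. Since $s=o(n)$, we have
\begin{equation}\label{eq:count}
n^k\,9^s\sum_{j\leq s}\binom nj=\exp(o(m^2)).
\end{equation}
We first show that three properties hold w.h.p.
\medskip

\noindent\emph{Property (a). For each ordered tuple of $j\leq k$ distinct vectors, let $\xi_i$ be the length of the projection of the $i$-th vector on the span of its predecessors. Then $\xi_1+\cdots+\xi_j\leq2j\sqrt\theta$.}

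Given the predecessors, $\xi_i$ is a $1$-Lipschitz function with mean at most $\sqrt\theta$. By (R1), a fixed tuple fails with probability at most $\exp(-(m-2)\theta j/2)$. There are at most $n^j$ tuples of length $j$, so the total probability of failure tends to zero.
\medskip

\noindent\emph{Property (b). For each $L$ of size $s-k$ and each $\y\in\R^L$ with $\|\y\|_\infty\leq1$ and $\|\y\|\leq\sqrt m$, some symmetric $\V$ with $\|\V\|\leq20$ has misfit at most $\sqrt m/2$ for the targets $\y$.}

Fix $L$ and $\y$, and put $\V=\sum_{j\in L}y_j(\g_j\g_j'-\I/m)$. For a fixed unit vector $\z$, the variable $m\z'\V\z$ is a sum of independent centered $\chi^2_1$ variables with coefficients $y_j$. By Bernstein's inequality, its absolute value exceeds $2\|\y\|\sqrt x+2\|\y\|_\infty x$ with probability at most $2\exp(-x)$. Taking $x=3m$ and a $1/4$-net of the sphere with at most $9^m$ points gives $\|\V\|\leq20$ w.h.p. Moreover,
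\begin{equation*}
\g_i'\V\g_i-y_i=y_i\left(\|\g_i\|^4-\frac{\|\g_i\|^2}m-1\right)+\sum_{j\neq i}y_j\left((\g_i'\g_j)^2-\frac{\|\g_i\|^2}m\right)
\end{equation*}
has second moment $O(1/m)$, because the terms of the last sum are independent and centered given $\g_i$. Hence the misfit is $o(\sqrt m)$ in probability, uniformly in $L$ and $\y$. Apply Lemma \ref{lem:blowup} with $\zeta=1/8$. The admissible vectors $\y$ have a $\sqrt m/4$-net with at most $9^s$ points, so a union bound and \eqref{eq:count} give (b).
\medskip

For an ordered $k$-tuple $H$ of distinct indices, let $(\bo_i)_{i\in H}$ be the Gram-Schmidt orthonormalization of $(\bu_i)_{i\in H}$. Given signs $\sigma_i=\pm1$, put
\begin{equation*}
\Z_H=\sum_{i\in H}(1-\sigma_i)\bo_i\bo_i',\qquad\mu=\frac{d+\tr\Z_H}m\in[1-\theta,1+\theta].
\end{equation*}

\noindent\emph{Property (c). There is $\tilde\kappa\geq(1-2\theta)\kappa$ such that, for each $H$, each disjoint $L$ of size $s-k$, and all signs on $H\cup L$, there is $\Z_0\succeq\0$ with $\Z_0\bu_i=\0$ for $i\in H$, for which $\Z_H+\Z_0$ has misfit at most $\eta\theta\sqrt m/8$ for the targets $(\mu-\tilde\kappa\sigma_i)_{i\in L}$.}

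Fix an integer $Q$ so large that $b=\lceil s/(Q-2)\rceil$ satisfies $s\leq Qb\leq(1+\theta)s$ for large $m$. Put $r_1=\sqrt{d/(Qb)}$ and $\tilde\kappa=(d/m)\kappa(r_1)$. Since $(1-\theta)r\leq r_1\leq r$ and $\kappa(x)/x$ is decreasing, we have $\tilde\kappa\geq(1-\theta)^2\kappa$.

Fix $H$, $L$ and the signs, and condition on $(\bu_i)_{i\in H}$. Let $W$ be the orthogonal complement of the span of these vectors. For $i\in L$, let $\h_i$ be $\sqrt{m/d}$ times the projection of $\g_i$ on $W$. By adjoining auxiliary independent vectors, we can enlarge the two sign classes to sizes $jb$ and $(Q-j)b$ for some $1\leq j\leq Q-1$. Apply Lemma \ref{lem:fit} in $W$ with $\zeta=\eta\theta/32$. Only finitely many $j$ occur, so its constant $K$ and its probability estimate are uniform. W.h.p. we obtain $\Z_0$ acting on $W$, with $\0\preceq\Z_0\preceq K\I$, such that $(\g_i'\Z_0\g_i)_{i\in L}$ is within $\zeta\sqrt m$ of $(d/m-\tilde\kappa\sigma_i)_{i\in L}$.

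Each $\g_i'\Z_H\g_i$, $i\in L$, has mean $\tr\Z_H/m$ and variance at most $8k/m^2$. Thus the misfit of $\Z_H+\Z_0$ is w.h.p. at most $2\zeta\sqrt m$. Apply Lemma \ref{lem:blowup} conditionally, to the set of all matrices $\Z_H+\Z_0$ with $\Z_0$ acting on $W$ and $\0\preceq\Z_0\preceq K\I$. The least misfit exceeds $4\zeta\sqrt m$ with probability exponentially small in $m^2$. A union bound and \eqref{eq:count} give (c).
\medskip

Now assume (a), (b) and (c). Suppose that a non-zero $s$-sparse $\bc$ satisfies $\Y:=\sum_ic_i\bu_i\bu_i'\succeq\0$ and $\sum_ic_i\leq(1-\eta)\kappa\|\bc\|_1$. Take $s$ indices containing its support, and list them in decreasing order of $|c_i|$. Let $H$ consist of the first $k$ indices, and let $L$ consist of the others. Let $\sigma_i$ be the sign of $c_i$, with $\sigma_i=1$ if $c_i=0$. Put
\begin{equation*}
\Lambda=\|\bc_H\|_1+\kappa\|\bc_L\|_1>0.
\end{equation*}
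As $\kappa\leq1$, we have $0\leq\tr\Y=\sum_ic_i\leq(1-\eta)\Lambda$. We claim that
\begin{equation}\label{eq:flat}
\sqrt m\,\|\bc_L\|\leq2\Lambda/\theta .
\end{equation}
If $\|\bc_L\|\leq\sqrt m\,\|\bc_L\|_\infty$, this follows from $\|\bc_L\|_\infty\leq\|\bc_H\|_1/k$. Otherwise, use (b) with $\y=\sqrt m\,\bc_L/\|\bc_L\|$. Since $\Y\succeq\0$,
\begin{equation*}
20\Lambda\geq20\,\tr\Y\geq\tr(\V\Y)\geq\tfrac12\sqrt m\,\|\bc_L\|-20\|\bc_H\|_1 .
\end{equation*}
Therefore $\sqrt m\,\|\bc_L\|\leq80\Lambda$, which also implies \eqref{eq:flat}.

Finally, let $\Z=\Z_H+\Z_0$ be given by (c). For $i\in H$, the non-zero eigenvalues of $\bu_i\bu_i'-\bo_i\bo_i'$ are $\pm\xi_i$, and $\0\preceq\Z_H\preceq2\I$. Hence $|\bu_i'\Z\bu_i-(1-\sigma_i)|\leq2\xi_i$. Summation by parts, with (a) applied to all initial segments of $H$, gives $\sum_{i\in H}|c_i|\xi_i\leq2\sqrt\theta\|\bc_H\|_1$. Together with (c) and \eqref{eq:flat}, this yields
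\begin{eqnarray*}
\tr(\Z\Y)&\leq&\sum_{i\in H}c_i-(1-4\sqrt\theta)\|\bc_H\|_1+\mu\sum_{i\in L}c_i-\tilde\kappa\|\bc_L\|_1+\frac{\eta\Lambda}4\\
&\leq&\mu\sum_ic_i-(1-\theta-4\sqrt\theta)\|\bc_H\|_1-(1-2\theta)\kappa\|\bc_L\|_1+\frac{\eta\Lambda}4\\
&\leq&\left[(1+\theta)(1-\eta)-1+5\sqrt\theta+\frac\eta4\right]\Lambda\;\leq\;-\frac{\eta\Lambda}4 .
\end{eqnarray*}
This is impossible, since both $\Z$ and $\Y$ are non-negative definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
It suffices to construct the model for all sufficiently late terms of any sequence with $m<s=o(m^2)$. Indeed, if no $c_\eta$ existed, the pairs for which the construction fails would contain such a sequence.

Let $N=m^2$ and $\mathbf S=(m/N)\sum_{i\leq N}\bu_i\bu_i'$. By (R2), w.h.p. $\mathbf S$ and the analogous matrix for the other $N$ vectors are within $O(m^{-1/2})$ of $\I$. Note that $m^{-1/2}=o(r)$. Almost surely, the matrices $\bu_i\bu_i'$, $i\leq N$, span all symmetric matrices. Put $\bv_i=\mathbf S^{-1/2}\bu_i/\|\mathbf S^{-1/2}\bu_i\|$ and $t=1-\eta/2$.

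Non-negative definiteness is invariant under congruence, and the normalization changes each coefficient by a factor $1+o(r)$. Also, $\kappa(tr)\leq\kappa(t)\kappa(r)$, with $\kappa(t)<1$ and $\kappa(r)\geq r$. Apply Proposition \ref{prop:sparse} with $(1-\kappa(t))/2$ in place of $\eta$. It shows that w.h.p., for all non-zero $s$-sparse $\bc$,
\begin{equation}\label{eq:v}
\sum_ic_i\bv_i\bv_i'\succeq\0\quad\Longrightarrow\quad\sum_ic_i>\kappa(tr)\|\bc\|_1 .
\end{equation}
Fix an outcome with all these properties. Let $e=\cE(tr)$, and define the \emph{short} and \emph{long} regressors by
\begin{equation*}
\f(x)=\bv_x\quad(x\leq N),\qquad\f(x)=\bv_x/\sqrt e\quad(x>N).
\end{equation*}

Let $\bd\neq\0$ be $s$-sparse with zero sum. Then $\M(\bd)=\sum_xc_x\bv_x\bv_x'$, where $c_x$ is $\delta_x$ or $\delta_x/e$. The positive and negative parts satisfy $\sum c_x^-\geq\sum\delta_x^-=\sum\delta_x^+\geq e\sum c_x^+$, which means that $\sum c_x\leq\kappa(tr)\|\bc\|_1$. By \eqref{eq:v},
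\begin{equation}\label{eq:trap}
\lambda_{\min}(\M(\bd))<0\quad\text{for every non-zero $s$-sparse $\bd$ with zero sum.}
\end{equation}

Set $w^\circ_x=\|\mathbf S^{-1/2}\bu_x\|^2/N$ for $x\leq N$, and $w^\circ_x=0$ otherwise. Then $\M(\w^\circ)=\I/m$, and taking traces shows that $\w^\circ$ is a design. By \eqref{eq:trap}, it is an $s$-trap. The uniform design on the long points has criterion value at least $(1-o(r))/(me)$, so $\eff(\w^\circ)\leq(1+o(r))e$. The derivative of $\log\cE$ is at most $-4$, which gives $\cE((1-\eta)r)\geq(1+2\eta r)e$. The claim follows.
\end{proof}

\subsection{Randomized Subspace Ascent: Confinement near a Trap}

\begin{lemma}\label{lem:confine}
Let random designs $\w^k$ and numbers $D_k\geq0$ be adapted to a filtration $(\mathcal F_k)$, with $\w^0$ and $D_0$ non-random. Let $\w^\circ\in\Xi$, $\rho,C>0$, $\nu\in(0,1]$ and $q\in(0,1)$. Assume that, whenever $\|\w^k-\w^\circ\|_1\leq\rho$,
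\begin{equation*}
\|\w^{k+1}-\w^k\|_1\leq CD_k\qquad\text{and}\qquad\E[D_{k+1}^\nu\mid\mathcal F_k]\leq qD_k^\nu .
\end{equation*}
If $\|\w^0-\w^\circ\|_1\leq\rho/2$, then the probability that $\|\w^k-\w^\circ\|_1>\rho$ for some $k$ is at most $(2CD_0/\rho)^\nu/(1-q)$.
\end{lemma}
\begin{proof}
Let $T$ be the first such $k$. By induction, $\E[D_k^\nu\mathbf 1_{k<T}]\leq q^kD_0^\nu$. If $T<\infty$, then $C\sum_{k<T}D_k\geq\rho/2$. Since $\nu\leq1$, this gives $\sum_{k<T}D_k^\nu\geq(\rho/2C)^\nu$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
We start from the model constructed for part (i). For $0<\tau<m^{-m}$ and any symmetric $\M$, define
\begin{equation*}
\Phi(\M)=\min_{\Z\in\mathcal K}\tr(\Z\M),\qquad\mathcal K=\{\Z\succeq\0:\ \tr\Z=1,\ \det\Z\geq\tau\}.
\end{equation*}
On the non-negative definite matrices, $\Phi$ is an information function. We have $\Phi\geq\lambda_{\min}$ and $\Phi(\M+t\I)=\Phi(\M)+t$, and $\Phi$ is $1$-Lipschitz in the operator norm. Mixing a rank-one projector with a small multiple of $\I/m$ shows that $\Phi\to\lambda_{\min}$ uniformly on bounded sets as $\tau\to0$. By \eqref{eq:trap} and compactness, we can therefore fix $\tau$ and $c>0$ such that $\Phi(\M)\leq\lambda_{\min}(\M)+\epsilon\|\M\|$ and
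\begin{equation}\label{eq:margin}
\Phi(\M(\bd))\leq-c\|\bd\|_1\quad\text{for every $s$-sparse $\bd$ with zero sum.}
\end{equation}

Now replace each short point by $J$ identical copies, and divide its weight in $\w^\circ$ equally among them. The $\Phi$-efficiency of $\w^\circ$ is at most its $E$-efficiency, so it is less than $\cE((1-\eta)r)$. Put
\begin{equation*}
D(\M)=\tr(\M)/m-\Phi(\M).
\end{equation*}
This is a positively homogeneous Lipschitz function of the traceless part $\M_0$ of $\M$. Since $\I/m$ lies in the relative interior of $\mathcal K$, we have $\|\M_0\|\leq C_1D(\M)$ for some $C_1$. Let $D_k=D(\M(\w^k))$. The constants in the next two paragraphs do not depend on $J$.
\medskip

\noindent\emph{Every step is short.} Let $\bd=\w^{k+1}-\w^k$. The nearest maximizer does not change the weights of two copies of one point in opposite directions, since both changes could then be reduced. Hence adding up the changes over the copies preserves $\|\bd\|_1$, and \eqref{eq:margin} applies to $\bd$. With $\M=\M(\w^k)$, we obtain
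\begin{equation*}
\Phi(\M)\leq\Phi(\M+\M(\bd))\leq\tr(\M)/m+\|\M_0\|-c\|\bd\|_1 .
\end{equation*}
Thus $\|\bd\|_1\leq CD_k$ and $D_{k+1}\leq CD_k$ for some constant $C$.
\medskip

\noindent\emph{Steps among the short points contract.} If $S_k$ contains only short points, the trace does not change, so $D_{k+1}\leq D_k$. Consider a traceless $\Y$ with $D(\Y)=1$. The set $\mathcal K$ is strictly convex in its affine hull. Hence the minimizer $\Z$ defining $\Phi(\Y)$ is unique, and it is the gradient of $\Phi$ at $\Y$. If the numbers $\bv_x'\Z\bv_x$, $x\leq N$, were all equal, the spanning property would give $\Z=\I/m$ and $D(\Y)=0$. Therefore
\begin{equation*}
\min_{x,y\leq N}\ \min_{|\alpha|\leq1}D\big(\Y+\alpha(\bv_x\bv_x'-\bv_y\bv_y')\big)<1 .
\end{equation*}
By continuity and compactness, the left-hand side is at most $1-b$ for some $b>0$ independent of $\Y$. Suppose that $D_k$ is smaller than the weight of every short copy. By homogeneity, there are two short points, determined by $\w^k$, such that $D_{k+1}\leq(1-b)D_k$ whenever $S_k$ contains a copy of each of them and no long point.
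\medskip

The model has $(J+1)N$ points. The set $S_k$ contains a long point with probability at most $s/J$. It contains copies of two given short points with probability at least $1/(2N^2)$. Under the preceding assumption on $D_k$, it follows that
\begin{equation*}
\E[D_{k+1}\mid\mathcal F_k]\leq\left(1-\frac b{2N^2}+\frac{(b+C)s}J\right)D_k .
\end{equation*}
Fix $J$ so that the factor is less than one. Then choose $\rho$ so small that every design within $\rho$ of $\w^\circ$ satisfies that assumption, is regular, and has efficiency less than $\cE((1-\eta)r)$. Since $D_0\to0$ as $\w^0\to\w^\circ$, Lemma \ref{lem:confine} with $\nu=1$ proves the claim for a sufficiently small neighborhood $U$ of $\w^\circ$ in $\Xi$.
\end{proof}

\subsection{REX: Convergence and Non-convergence}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
(i) The criterion values are positive and non-decreasing, so the iterates lie in a compact set of regular designs. A differentiable concave function is continuously differentiable. Hence the scores are uniformly continuous on a neighborhood of this set.

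Suppose that the criterion values converge to $\Phi^*-2c$ with $c>0$. By concavity, each leading pair $(k,l)$ satisfies $g_l(\w)-g_k(\w)\geq2c$. There is therefore $\alpha_0>0$, the same in all iterations, such that the derivative of the criterion along the leading exchange is at least $c$ for $0\leq\alpha\leq\min(\alpha_0,w_k)$. Consequently, every leading exchange strictly increases the criterion. A non-nullifying one must have $w_k>\alpha_0$, so it increases the criterion by at least $c\alpha_0$.

Thus only finitely many leading exchanges are non-nullifying. From some iteration on, every performed exchange moves the whole weight of one point to another. Each later weight is then a sum of some of the weights of one fixed design, so only finitely many designs can occur. This contradicts the strict increase.
\medskip

(ii) Let $\Phi$ be non-differentiable at a positive definite $\M^\circ$, scaled so that $\Phi(\M^\circ)=1$. Let $\Z_1\neq\Z_2$ be supergradients at $\M^\circ$. By homogeneity and non-negativity, $\Z_j\succeq\0$, $\tr(\Z_j\M^\circ)=1$, and $\Phi(\M)\leq\tr(\Z_j\M)$ for all $\M\succeq\0$. Put $\Z=(\Z_1+\Z_2)/2$. The rational function $h(\f)=\f'(\Z_1-\Z_2)\f/\f'\Z\f$ is not constant. Otherwise, $\Z_1-\Z_2$ would be a multiple of $\Z$, and taking the trace against $\M^\circ$ would give $\Z_1=\Z_2$.

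Choose $n>m(m+1)/2$ regressors such that $\M^\circ$ is an interior point of the cone generated by the matrices $\f(x)\f'(x)$. This is an open condition. After a perturbation and a rescaling, we may therefore assume that $\f'(x)\Z\f(x)=1$ for all $x$ and that the values $h(\f(x))$ are distinct. Then $\M^\circ=\M(\w)$ for a positive vector $\w$, and $\M(\bd)=\0$ for some $\bd$ with, say, $\delta_1>0$. Taking traces against $\Z$ gives $\sum w_x=1$ and $\sum\delta_x=0$.

Multiply $\f(1)$ by $\sqrt{1+t}$ for a small $t>0$. For small $\alpha\geq0$, divide the first component of $\w+\alpha\bd$ by $1+t$ and normalize the result to a design. Its information matrix in the new model is
\begin{equation*}
\left(1-\frac t{1+t}(w_1+\alpha\delta_1)\right)^{-1}\M^\circ .
\end{equation*}
Hence the design with $\alpha=0$ is regular and not optimal. For $k\neq l$, the traces of $\f(l)\f'(l)-\f(k)\f'(k)$ against $\Z_1$ and $\Z_2$ are $\pm[h(\f(l))-h(\f(k))]/2+O(t)$. For small $t$, they have opposite signs. Every non-zero exchange thus decreases one of the upper bounds $\tr(\Z_j\M)$, both of which are attained at our design. The design is therefore a $2$-trap.
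\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rex}]
Here $\e_1,\e_2$ denote the first two unit vectors of $\R^m$. Let $\mathbf T=\mathrm{diag}(1,1,2,\ldots,2)$, let $R^2>3m/(2\epsilon)$, and take the regressors
\begin{equation*}
\e_1,\quad\e_2,\quad\frac{\e_1+\e_2}{\sqrt2},\quad\frac{\e_1-\e_2}{\sqrt2},\quad R\,\mathbf T\mathbf b_1,\ \ldots,\ R\,\mathbf T\mathbf b_m .
\end{equation*}
The orthonormal basis $\mathbf b_1,\ldots,\mathbf b_m$ is chosen generically, so that the projections of the $n=m+4$ regressors on the first two coordinates are pairwise linearly independent. Let $\w^\circ$ put weight $R^{-2}$ on each of the last $m$ points and divide the rest equally among the first four. Then
\begin{equation*}
\M(\w^\circ)=\mathrm{diag}(\lambda,\lambda,4,\ldots,4),\qquad\lambda=\tfrac32-\tfrac12mR^{-2}.
\end{equation*}
The uniform design on the last $m$ points has criterion value $R^2/m$, so $\eff(\w^\circ)<\epsilon$.

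We call a model together with a design a \emph{state}, and work in a small neighborhood of the reference state just defined. There, the efficiency is less than $\epsilon$ and all weights are bounded away from zero. Let $D$ be the difference between the two smallest eigenvalues of $\M=\M(\w)$. Let $\V$ be an $m\times2$ orthonormal basis of the corresponding invariant subspace, chosen continuously and equal to $(\e_1,\e_2)$ at the reference state. These two eigenvalues are separated from the others. By a Schur complement expansion, the two smallest eigenvalues of $\M+\Y$ equal those of $\V'(\M+\Y)\V$ up to $O(\|\Y\|^2)$, uniformly for small symmetric $\Y$.
\medskip

\noindent\emph{Every exchange is short.} For $k\neq l$, put $\Y=\f(l)\f'(l)-\f(k)\f'(k)$. By the pairwise independence, $\V'\Y\V$ has one eigenvalue above $c$ and one below $-c$, for a constant $c>0$. Hence
\begin{equation*}
\lambda_{\min}(\M+\alpha\Y)\leq\lambda_{\min}(\M)+D-c|\alpha|+O(\alpha^2).
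\end{equation*}
By concavity, every optimal step has $|\alpha|\leq2D/c$ in a sufficiently small neighborhood. Such a step is not nullifying, and the new value of $D$ is $O(D)$. Pairs with $k=l$ change nothing, and an iteration has at most $n^2+1$ exchanges. Thus, for some $C\geq1$, an iteration starting close enough to the reference state moves the design by at most $CD$ in the norm $\|\cdot\|_1$ and ends with an eigenvalue gap of at most $CD$.
\medskip

\noindent\emph{Two exchanges almost close the gap.} A symmetric $2\times2$ matrix $\A$ has the eigenvalues $(\tr\A\pm\|\y\|)/2$, where $\y=(A_{11}-A_{22},2A_{12})'$. Take $\A=\V'\M\V$, so that $\|\y\|=D$. Suppose that we transfer the weight $\alpha_1$ from point $2$ to point $1$ and the weight $\alpha_2$ from point $4$ to point $3$, where $\alpha_1,\alpha_2=O(D)$ may have either sign. The two smallest eigenvalues become
\begin{equation*}
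\tfrac12\left(\tr\A\pm\sqrt{(y_1+2\alpha_1)^2+(y_2+2\alpha_2)^2}\right)+o(1)D,
\end{equation*}
where $o(1)\to0$ uniformly as the state approaches the reference state. An optimal exchange between $1$ and $2$ has $\alpha_2=0$. Comparing it with $\alpha_1=-y_1/2$ shows that $y_1+2\alpha_1=o(1)D$. If it is immediately followed by an optimal exchange between $3$ and $4$, the same comparison gives $y_2+2\alpha_2=o(1)D$. The gap is then $o(1)D$, and it remains $o(1)D$ until the end of the iteration.
\medskip

Since $\gamma m\geq n$, both permutations in REX involve all $n$ points, whatever the scores are. No exchange is skipped. With probability $p=[n(n-1)]^{-2}$, the consecutive pairs $(k_n,l_1)$ and $(k_1,l_2)$ are $(1,2)$ and $(3,4)$. Writing $D_j$ for the gap at the start of iteration $j$, we get
\begin{equation*}
\E[D_{j+1}^\nu\mid\mathcal F_j]\leq\big((1-p)C^\nu+o(1)\big)D_j^\nu
\end{equation*}
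for every fixed $\nu>0$. Choose $\nu\in(0,1]$ with $(1-p)C^\nu<1$, and then shrink the neighborhood so that the factor is at most some $q<1$. Lemma \ref{lem:confine} now applies, with the same constants for all models near the reference model. As the initial state approaches the reference state, $D_0\to0$. Hence, on a sufficiently small open neighborhood of the reference state, the probability of ever reaching efficiency $\epsilon$ is at most $\epsilon$.
\end{proof}

\end{document}
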